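# Finding a Single Hyperedge of a Random Hypergraph from Its Noisy Graph Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix $d\ge3$ and let $\mathcal H$ be a random $d$-uniform hypergraph on $n$ vertices with average degree $n^{\delta+o(1)}$, where $0\le\delta<1$. We observe a graph in which pairs covered by a hyperedge appear with probability $n^{-1+\alpha+o(1)}$ and other pairs appear with probability $n^{-1+\beta+o(1)}$, where $0\le\beta<\alpha\le1$. We also allow the noiseless projection. Gong, Li and Xu determined when a positive fraction of $\mathcal H$ can be reconstructed. We ask when even one hyperedge can be found. More generally, we determine the exponent of the largest expected number of hyperedges in a list of any given polynomial length.

When $\alpha=1$ and the parameters are strictly beyond the known threshold, no estimator can name three vertices of a common hyperedge, except with polynomially small probability. In the noiseless case this strengthens the converse of Bresler, Guo, Polyanskiy and Yao, by a short new argument. When $\alpha<1$, a positive fraction is never recoverable. Nevertheless a single hyperedge can be found in a region with a staircase boundary, which we determine up to boundary cases.

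## 1 Introduction

Interactions among groups are often recorded only pair by pair. Recovering the groups from the resulting graph has been studied empirically [YPP21, WK24], and for random hypergraphs with fixed hyperedge size $d$ there is a precise theory, initiated in [BGP24]. Bresler, Guo, Polyanskiy and Yao [BGPY25] proved that, at average degree $n^\delta$, almost all hyperedges can be recovered from the projection if $\delta<\frac{d-1}{d+1}$, and only a vanishing fraction if $\delta>\frac{d-1}{d+1}$. Gong, Li and Xu [GLX25] found the threshold when edges are also deleted and inserted at random. They showed in particular that recovering a positive fraction is impossible once the retention probability tends to zero. Morgan and Guo [MG26] extended the positive result to mixed hyperedge sizes, and Göbel, Ruff and Schiller [GRS25] treated hyperedges of polynomial size.

These impossibility theorems measure the error against the total number of hyperedges. General results on planted subgraphs use a similar normalization [MNSSZ23, LPRZ25]. This leaves room for an estimator that gives up on almost all of the hypergraph and identifies a few hyperedges with confidence. Ruling out such an estimator requires control of the posterior probability of *every* candidate, including the most atypical one. This is delicate in the noiseless model, where there is no independent noise to explain a clique away.

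In this work we determine how far the reconstruction results of [GLX25] can be improved in this direction. When the retention probability is $n^{-o(1)}$, their threshold is also the threshold for finding a single hyperedge. When it is polynomially small, polynomially many hyperedges may still be identified, even if the observed graph has no $d$-clique at all. Both statements follow from one formula for the best list of a given length.

The main new tool turns a weak converse into a strong one. An entropy count shows that a planted hyperedge is well hidden with some probability that is not too small. A count of this kind appears in [BGPY25, Section 2.4], where it yields only a constant fraction of errors, and a separate argument is needed for the converse there. We split the hypergraph into polylogarithmically many independent parts and observe that one part which hides the hyperedge is enough. The failure probability then becomes smaller than any power of $n$. The idea is related to sprinkling, and to the sunflower boosting that Abbe and Sandon [AS23] use to prove achievability for Reed–Muller codes.

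Our algorithm searches for copies of a suitably balanced graph. We build these graphs from those of Ruciński and Vince [RV86], and we bound false positives by the union bound over covers used in [BGP24, GLX25]. When the retention probability is constant and inserted edges dominate, a posterior bound of the correct order already appears in the revised version of [GLX25] (see Remark 2.3 there). We claim no novelty for the single-hyperedge converse in that case.

## 2 Model definition and main results

We identify a graph with its edge set. For a vertex set $S$, let $K_S$ be the set of pairs in $S$, and let $e_F(S)=|F\cap K_S|$. Logarithms are natural.

**Definition 2.1.** Fix $d\ge3$, $0\le\delta<1$ and $0\le\beta<\alpha\le1$. The hypergraph $\mathcal H$ contains each $d$-subset of $[n]$ independently with probability $s=n^{-(d-1)+\delta+o(1)}$. Its projection is $X=\bigcup_{\Psi\in\mathcal H}K_\Psi$. Given $\mathcal H$, the observed graph $A$ contains each pair independently, with probability $p=n^{-1+\alpha+o(1)}\le 1$ for pairs in $X$ and $q=n^{-1+\beta+o(1)}$ for other pairs. We also allow $q=0$, written $\beta=-\infty$, provided that $\alpha+\delta\ge1$.

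The last convention includes the noiseless model $p=1$, $q=0$. Estimators are functions of $A$ and may be randomized. Put
$$
D=\binom d2,\qquad M=s\binom nd,\qquad \rho=s\binom{n-2}{d-2},\qquad \theta=\min\{1-\delta,\ \alpha-\beta\}.
$$
Then $M=n^{1+\delta+o(1)}$, $\rho=n^{-1+\delta+o(1)}$ and $0<\theta\le\alpha$. A pair inside a hyperedge is $n^{\theta+o(1)}$ times more likely to be observed than a typical pair. For integers $0\le k\le D$ and real $\lambda\ge0$, define
$$
u(k)=1+\delta-(1-\alpha)k,\qquad w(k)=(d-1-\delta-\theta k)_+,
$$
$$
\varphi(\lambda)=\max_{0\le k\le D}\ \min\{u(k),\ \lambda-w(k)\}.
$$
About $n^{u(k)}$ hyperedges keep at least $k$ of their pairs. As we will see, $n^{-w(k)}$ is the best precision with which hyperedges keeping $k$ pairs can be recognized. Finally, let
$$
m=\min\Big\{D,\ \Big\lfloor\frac{1+\delta}{1-\alpha}\Big\rfloor\Big\},
$$
with $m=D$ when $\alpha=1$.

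**Theorem 2.2.** The following hold in the setting of Definition 2.1.

1. *(Lists.)* For each fixed $\lambda\ge0$, the maximum of $\mathbb E|\widehat{\mathcal H}\cap\mathcal H|$ over estimators with $|\widehat{\mathcal H}|\le n^\lambda$ is $n^{\varphi(\lambda)+o(1)}$. A polynomial-time estimator attains this exponent.

2. *(One hyperedge.)* If $\theta m<d-1-\delta$, then every estimator $\widehat\Psi$ of a single $d$-set has $\mathbb P(\widehat\Psi\in\mathcal H)\le n^{-\Omega(1)}$. If $\theta m>d-1-\delta$ and $(1-\alpha)m\ne1+\delta$, then a polynomial-time estimator has $\mathbb P(\widehat\Psi\in\mathcal H)=1-o(1)$.

3. *(Three vertices.)* Suppose $\alpha=1$ and $\theta D<d-1-\delta$. Then any estimated set of three vertices lies inside a hyperedge with probability at most $n^{-\Omega(1)}$.

When $\alpha=1$, the inequality $\theta m>d-1-\delta$ is equivalent to
$$
\delta<\frac{d-1}{d+1}\qquad\text{and}\qquad\beta<\frac{d-2}{d}+\frac{2\delta}{d(d-1)}.
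$$
This is the reconstruction region of [GLX25]. Thus their detection–reconstruction gap does not shrink even if we ask only for three vertices of one hyperedge.

When $\alpha<1$, the floor in $m$ produces a staircase. For example, take $d=4$, $\delta=\frac15$, $\alpha=\frac34$ and $\beta=0$. With high probability $A$ has no $4$-clique, so the clique estimator of [GLX25] returns nothing. Yet the $4$-cycles of $A$ identify $n^{1/5+o(1)}$ hyperedges, with a vanishing fraction of false positives.

In the boundary cases omitted from Item (2), we determine only the exponent $\varphi(0)$ of the success probability. We do not treat the three-vertex problem for $\alpha<1$.

### 2.1 The listing algorithm

We first state the positive results.

**Definition 2.3.** A graph $F$ with $d$ vertices and $k$ edges is *$2$-balanced* if every vertex set $S$ with $|S|\ge2$ satisfies
$$
e_F(S)-1\le\frac{k-1}{d-2}\,(|S|-2).
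$$

**Proposition 2.4.** For all integers $d\ge3$ and $d\le k\le\binom d2$, there is a $2$-balanced graph with $d$ vertices and $k$ edges.

This is a short consequence of [RV86] and may be known. We prove it in Section 3.

For $k\ge d$, let $F_k$ be such a graph. For $k\le d-1$, let $F_k$ be a path with $k$ edges, padded with isolated vertices to have $d$ vertices. Let $\mathcal L_k$ be the family of $d$-sets $V$ such that $A\cap K_V$ contains a copy of $F_k$. Let $\widehat{\mathcal H}_{k,\lambda}$ be a uniformly random subfamily of $\mathcal L_k$ of size $\min\{|\mathcal L_k|,\lfloor n^\lambda\rfloor\}$. Both can be computed in polynomial time.

**Proposition 2.5.** Fix $0\le k\le D$.

1. For every fixed $\lambda\ge0$, we have $\mathbb E|\widehat{\mathcal H}_{k,\lambda}\cap\mathcal H|\ge n^{\min\{u(k),\lambda-w(k)\}-o(1)}$.
2. Suppose $\theta k>d-1-\delta$ and $u(k)>0$. With probability $1-o(1)$, we have $|\mathcal L_k\cap\mathcal H|=n^{u(k)+o(1)}$ and $|\mathcal L_k\setminus\mathcal H|=o(|\mathcal L_k\cap\mathcal H|)$.

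The proof is in Section 4. Taking $k=m$ in Item (2) and returning a random member of $\mathcal L_m$ gives the positive half of Theorem 2.2(2).

### 2.2 The lower bounds

We begin with the noiseless model.

**Proposition 2.6.** Suppose $p=1$ and $q=0$. With probability $1-n^{-\omega(1)}$, simultaneously for all $d$-sets $\Psi$,
$$
\mathbb P(\Psi\in\mathcal H\mid A)\le O\big((\log n)^{3D+3}\big)\cdot s\rho^{-D}.
$$

The proof is in Section 5. For $\delta>\frac{d-1}{d+1}$ the right side is polynomially small, which implies the converse in [BGPY25, Theorem 1.1]. In that regime the expected number of $d$-cliques is about $\binom nd\rho^D$ [BGPY25, Theorem 2.2]. So $s\rho^{-D}$ is the order of the posterior of an average clique, and no clique exceeds it by more than a polylogarithmic factor.

**Proposition 2.7.** Fix $\lambda\ge0$. Every estimator with $\mathbb E|\widehat{\mathcal H}|\le n^\lambda$ satisfies $\mathbb E|\widehat{\mathcal H}\cap\mathcal H|\le n^{\varphi(\lambda)+o(1)}$.

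The proof is in Section 6. Together with Proposition 2.5(1), this gives Theorem 2.2(1). It also gives the negative half of Theorem 2.2(2). Indeed, if $\theta m<d-1-\delta$, then $w(k)>0$ for $k\le m$ and $u(k)<0$ for $m<k\le D$, so $\varphi(0)<0$.

The proposition also shows how many hyperedges can be identified. Suppose that $(d-1-\delta)/\theta$ is not an integer, that its ceiling $k_*$ is at most $D$, and that $u(k_*)>0$. Then $\mathcal L_{k_*}$ identifies $n^{u(k_*)+o(1)}$ hyperedges. On the other hand, $\varphi(\lambda)<\lambda$ for every $\lambda>u(k_*)$, so any polynomially longer list consists almost entirely of errors.

Our last result gives Theorem 2.2(3). Put $g(i)=i-1-\delta-\theta\binom i2$.

**Proposition 2.8.** Suppose $\alpha=1$ and $g(d)>0$. Then $g_*=\min\{g(3),g(d)\}$ is positive, and every estimator $\widehat J$ of a $3$-set satisfies
$$
\mathbb P(\widehat J\subset\Psi\text{ for some }\Psi\in\mathcal H)\le n^{-g_*+o(1)}.
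$$

The proof is in Section 7.

Throughout the proofs we realize the model as follows. Let $R\sim G(n,p)$ and $B\sim G(n,q/p)$ be independent of each other and of $\mathcal H$, and set
$$
Z=X\cup B,\qquad A=R\cap Z. \tag{2.1}
$$
This gives the law in Definition 2.1. Conditioning on $\Psi\in\mathcal H$ has the same effect as replacing $X$ by $X\cup K_\Psi$.

## 3 Proof of Proposition 2.4

Call a loopless multigraph $G$ with $b+1$ vertices and $c$ edges *strongly balanced* if every nonempty vertex set $T$ spans at most $\frac cb(|T|-1)$ edges. We use the following result.

**Theorem 3.1** ([RV86]). For all integers $1\le b\le c\le\binom{b+1}2$, there is a strongly balanced simple graph with $b+1$ vertices and $c$ edges.

Put $c=k-d+1\ge1$, $N=d-2$ and $\gamma(S)=e_F(S)-|S|+1$. We must construct $F$ so that
$$
\gamma(S)\le\frac cN(|S|-2)\qquad\text{whenever }|S|\ge2. \tag{3.1}
$$

**Case 1: $c\ge N$.** Since $c\le\binom{d-1}2$, there is a strongly balanced simple graph $G$ with $d-1$ vertices and $c$ edges. Let $F$ be $G$ together with a new vertex $o$ adjacent to all other vertices.

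If $o\in S$, then $\gamma(S)=e_G(S\setminus\{o\})$. If $o\notin S$, then $\gamma(S)\le e_G(S\setminus\{x\})$ for any $x\in S$, because $x$ has at most $|S|-1$ neighbors in $S$. In both cases (3.1) follows from strong balance.

**Case 2: $c<N$.** Write $N=jc+b$ with $j\ge1$ and $1\le b\le c$, and write $c=ib+c'$ with $i\ge0$ and $b\le c'\le2b-1$. Since $2b-1\le\binom{b+1}2$, there is a strongly balanced simple graph with $b+1$ vertices and $c'$ edges. Adding $i$ spanning trees gives a strongly balanced multigraph $G$ with $c$ edges. Call its vertices *hubs*.

Replace each edge of $G$ by a path with $j$ inner vertices, and add a vertex $o$ adjacent to all hubs. The resulting graph $F$ is simple. It has $b+2+jc=d$ vertices and $b+1+(j+1)c=k$ edges.

Given $S$, let $T$ be its set of hubs. Let $x$ be the number of replacement paths that lie entirely in $S$, ends included. If $x=0$, then $S$ spans a forest and (3.1) holds. Otherwise $|T|\ge2$, and strong balance gives
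$$
|T|-1+jx\ge\Big(\frac bc+j\Big)x=\frac Nc\,x .
$$
A path lying entirely in $S$ has one more edge than it has inner vertices. Any other path has at most as many edges in $S$ as it has inner vertices in $S$. This leaves two cases.

- If $o\in S$, then $\gamma(S)\le x$, and $|S|-2\ge|T|-1+jx\ge\frac Ncx$.
- If $o\notin S$, then $\gamma(S)\le x-|T|+1\le x-1$, and $|S|-2\ge\frac Ncx-1\ge\frac Nc(x-1)$.

In both cases (3.1) holds. ∎

## 4 Proof of Proposition 2.5

Write $F=F_k$. Put $\theta_k=\min\{\theta,(d-1-\delta)/k\}$, with $\theta_0=\theta$, so that $w(k)=d-1-\delta-\theta_kk$.

**Lemma 4.1.** Let $F'$ be a copy of $F$ on a $d$-set $V$. For every $G\subset F'$,
$$
\mathbb P(G\subset Z)\le n^{-\theta_k|G|+o(1)}.
$$
If $\theta k>d-1-\delta$, then also $\mathbb P(F'\subset Z,\ V\notin\mathcal H)\le s\,n^{-\Omega(1)}$.

*Proof.* We first show that every $S\subset V$ with $|S|\ge2$ satisfies
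$$
|S|-1-\delta\ge\theta_k\,e_{F'}(S). \tag{4.1}
$$
If $k\le d-1$, then $F'$ is a forest and $|S|-1-\delta\ge(1-\delta)(|S|-1)\ge\theta e_{F'}(S)$. If $k\ge d$, put $x=(|S|-2)/(d-2)$. Definition 2.3 says that $e_{F'}(S)\le(1-x)+xk$. Hence
$$
|S|-1-\delta=(1-x)(1-\delta)+x(d-1-\delta)\ge(1-x)\theta+x\theta_kk\ge\theta_ke_{F'}(S). \tag{4.2}
$$

Say that $S$ *occurs* if $S=\Phi\cap V$ for some $\Phi\in\mathcal H$. Distinct sets occur independently, and $S$ occurs with probability at most
$$
sn^{d-|S|}=n^{-(|S|-1-\delta)+o(1)}.
$$
Each pair lies in $B$ with probability at most $n^{-\theta+o(1)}$. If $G\subset Z$, then $G$ is covered by some occurring sets and some pairs of $B$. There are $O(1)$ possible covers, and by (4.1) each has probability at most $n^{-\theta_k|G|+o(1)}$. This proves the first bound.

Now suppose $\theta k>d-1-\delta$. Since $\theta(d-1)\le d-1-\delta$, we have $k\ge d$. Also $\theta_k<\theta$, so the last inequality in (4.2) is strict unless $S=V$. When $V\notin\mathcal H$, the set $V$ does not occur. Every member of a cover, whether a set or a pair of $B$, therefore gains an extra factor $n^{-\Omega(1)}$. Since $n^{-\theta_kk}=sn^{o(1)}$, the second bound follows. ∎

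**Proof of Item (1).** Put $\zeta=n^{-(1-\alpha)-\theta_k}$. By (2.1) and Lemma 4.1, each subgraph $G$ of a copy of $F$ satisfies $\mathbb P(G\subset A)\le\zeta^{|G|}n^{o(1)}$. Note that
$$
n^d\zeta^k=n^{u(k)+w(k)},\qquad 1/n\le\zeta\le 1,
$$
where the lower bound on $\zeta$ uses $\theta\le\alpha$.

Fix a $d$-set $\Psi$ and a copy $F_\Psi$ of $F$ on it. Let $\mathcal E=\{\Psi\in\mathcal H,\ F_\Psi\subset R\}$. This event has probability $sp^k$ and implies $\Psi\in\mathcal L_k$. Conditioning on it does not change the law of $A\setminus K_\Psi$. Classifying copies of $F$ by the set $S$ of their vertices that land in $\Psi$, we get
$$
\mathbb E\big[|\mathcal L_k|\ \big|\ \mathcal E\big]\le n^{o(1)}\max_{S\subset V(F)}n^{d-|S|}\zeta^{\,k-e_F(S)}.
$$

If $k\le d-1$, then $e_F(S)\le|S|$, so each term is at most $n^d\zeta^k$. If $k\ge d$, then $e_F(S)\le k|S|/d$. Indeed, for $|S|\ge2$ and $x$ as above,
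$$
e_F(S)\le(1-x)+xk\le(1-x)\frac{2k}d+xk=\frac{k|S|}{d}.
$$
Each term is then at most $(n^d\zeta^k)^{1-|S|/d}$. In both cases the conditional mean is at most $n^{o(1)}\max\{1,n^{u(k)+w(k)}\}$.

By Markov's inequality, $|\mathcal L_k|$ is at most twice this mean with conditional probability at least $1/2$. Since $\lambda\ge0$,
$$
\mathbb P(\Psi\in\widehat{\mathcal H}_{k,\lambda}\mid\mathcal E)\ge n^{\min\{0,\ \lambda-u(k)-w(k)\}-o(1)}.
$$
Multiplying by $\binom ndsp^k=n^{u(k)+o(1)}$ proves Item (1).

**Proof of Item (2).** By Lemma 4.1,
$$
\mathbb E|\mathcal L_k\setminus\mathcal H|\le Mp^kn^{-\Omega(1)}.
$$
Since $A\subset R$, we also have $\mathbb E|\mathcal L_k\cap\mathcal H|=O(Mp^k)$.

The expected number of hyperedges that share a pair with another hyperedge is at most $D\rho M=o(M)$. So with high probability $\mathcal H$ has $(1-o(1))M$ hyperedges whose sets of pairs are disjoint. Given $\mathcal H$, the events $F_\Psi\subset R$ for these hyperedges are independent and have probability $p^k$ each. Since $Mp^k=n^{u(k)+o(1)}\to\infty$, with high probability $|\mathcal L_k\cap\mathcal H|\ge Mp^k/2$. Markov's inequality applied to the two expectations completes the proof. ∎

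## 5 Proof of Proposition 2.6

The first lemma is the amplification step. It applies to any union of independent copies of a random graph.

**Lemma 5.1.** Let $W_1,\dots,W_r$ be i.i.d. random graphs on $[n]$ with union $W$, and let $\Gamma$ be a random graph independent of them. Suppose that a family $\mathcal G$ of graphs and numbers $t,\xi>0$ satisfy:

- $\mathbb P(W_1\cup\Gamma=G)\le t\,\mathbb P(W_1=G)$ for every $G\in\mathcal G$;
- $\mathbb P(W_1\cup\Gamma\notin\mathcal G\mid\Gamma)\le\xi$ almost surely.

Then every function $f$ with values in $[0,1]$ satisfies
$$
\mathbb Ef(W\cup\Gamma)\le rt\,\mathbb Ef(W)+\xi^r.
$$

*Proof.* Given $\Gamma$, the events $\mathcal E_i=\{W_i\cup\Gamma\in\mathcal G\}$ are independent. So none of them holds with probability at most $\xi^r$. Let $W_{-i}=\bigcup_{j\ne i}W_j$, which is independent of $(W_i,\Gamma)$. Then
$$
\mathbb E[f(W\cup\Gamma)\mathbf 1_{\mathcal E_i}]=\sum_{G\in\mathcal G}\mathbb P(W_i\cup\Gamma=G)\,\mathbb Ef(G\cup W_{-i})\le t\,\mathbb Ef(W).
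$$
Summing over $i$ finishes the proof. ∎

The second lemma is the weak converse to be amplified.

**Lemma 5.2.** Let $X'$ be the projection of a random $d$-uniform hypergraph $\mathcal H'$ with hyperedge probability $s'>0$. Suppose that $\rho'=s'\binom{n-2}{d-2}\le1/2$. Let $P$ and $P_\Psi$ be the laws of $X'$ and $X'\cup K_\Psi$. Then
$$
\mathrm{KL}(P_\Psi\,\|\,P)\le D\log(\mathrm e/\rho').
$$

*Proof.* Let $\chi_\Phi=\mathbf 1\{\Phi\in\mathcal H'\}$. The law of $X'$ given $\chi_\Phi=1$ is $P_\Phi$, so
$$
I(\chi_\Phi;X')\ge s'\,\mathrm{KL}(P_\Phi\|P).
$$
By symmetry the right side does not depend on $\Phi$. The variables $\chi_\Phi$ are independent, so $\sum_\Phi I(\chi_\Phi;X')\le I(\mathcal H';X')$, which is the entropy of $X'$. Each pair lies in $X'$ with probability at most $\rho'\le1/2$. Subadditivity of entropy therefore gives
$$
s'\binom nd\,\mathrm{KL}(P_\Psi\|P)\le\binom n2\rho'\log(\mathrm e/\rho').
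$$
The lemma follows from $\binom n2\rho'=Ds'\binom nd$. ∎

Now take $r=\lceil(\log n)^3\rceil$ and $\eta=1/\log n$, and define $s'$ by $(1-s')^r=1-s$. Then $s/r\le s'\le s$, and $X$ is distributed as the union of $r$ independent copies of $X'$.

Let $L=P_\Psi/P$, which is well defined because $P\ge s'P_\Psi$. Since $y\log(1/y)\le1$ on $[0,1]$, the negative part of $\log L$ has mean at most $1$ under $P_\Psi$. By Lemma 5.2,
$$
\mathbb E_{P_\Psi}(\log L)_+\le h,\qquad\text{where } h=D\log(\mathrm er/\rho)+1 .
$$
Put $t=\mathrm e^{(1+\eta)h}$ and $\mathcal G=\{L\le t\}$. Markov's inequality gives $P_\Psi(\mathcal G^c)\le(1+\eta)^{-1}$. Since $h=O(\log n)$, we have $t=O((r/\rho)^D)$.

Apply Lemma 5.1 with $\Gamma=K_\Psi$ and $\xi=(1+\eta)^{-1}$. For every $f$ with values in $[0,1]$ we obtain
$$
\mathbb Ef(X\cup K_\Psi)\le\tau\,\mathbb Ef(X)+\mathrm e^{-(\log n)^2/2}, \tag{5.1}
$$
where $\tau=rt=O\big((\log n)^{3D+3}\rho^{-D}\big)$.

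To conclude, let $L_\Psi$ be the likelihood ratio of $X\cup K_\Psi$ with respect to $X$. Then $\mathbb P(\Psi\in\mathcal H\mid X)=sL_\Psi(X)$. Take $f=\mathbf 1\{L_\Psi>2\tau\}$. The left side of (5.1) is at least $2\tau\,\mathbb Ef(X)$, and $\tau\ge1$, so
$$
\mathbb P\big(L_\Psi(X)>2\tau\big)\le\mathrm e^{-(\log n)^2/2}. \tag{5.2}
$$
A union bound over $\Psi$ proves the proposition. ∎

## 6 Proof of Proposition 2.7

We start with an elementary inequality. Suppose $W=W'\cup Y$, where $Y$ is independent of $W'$ and contains pairs independently. Let $G$ be a fixed graph, each of whose pairs lies in $Y$ with probability at least $y>0$. Given $G\subset Y$, the graph $W$ has the law of $W\cup G$. Hence, for $f\ge0$,
$$
\mathbb Ef(W\cup G)\le y^{-|G|}\,\mathbb Ef(W). \tag{6.1}
$$

**Lemma 6.1.** Suppose $\alpha=1$. Uniformly over $d$-sets $\Psi$ and functions $f$ with values in $[0,1]$,
$$
\mathbb Ef(Z\cup K_\Psi)\le n^{\theta D+o(1)}\,\mathbb Ef(Z)+n^{-\omega(1)}.
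$$

*Proof.* If $\theta=1-\beta$, apply (6.1) with $Y=B$ and $y=q/p$. If $\theta=1-\delta$, apply (5.1) to the function $G\mapsto\mathbb Ef(G\cup B)$. ∎

**The case $\alpha=1$.** Let $f_\Psi(Z)=\mathbb P(\Psi\in\widehat{\mathcal H}\mid Z)$. Given $Z$, the estimator is independent of $\mathcal H$. Hence Lemma 6.1 gives
$$
\mathbb E|\widehat{\mathcal H}\cap\mathcal H|=s\sum_\Psi\mathbb Ef_\Psi(Z\cup K_\Psi)\le sn^{\theta D+o(1)}\,\mathbb E|\widehat{\mathcal H}|+n^{-\omega(1)}.
$$
The left side is also at most $M$ and at most $n^\lambda$. It is therefore at most $n^{\min\{u(D),\lambda-w(D)\}+o(1)}$, as required.

**The case $\alpha<1$.** Let $\mathcal R$ be the event that $R$ has maximum degree at most $\Delta=\lceil n^{(1+\alpha)/2}\rceil$. Since $np=n^{\alpha+o(1)}$,
$$
\mathbb P(\mathcal R^c)\le n(\mathrm enp/\Delta)^\Delta=n^{-\omega(1)}.
$$
Fix a value of $R$ in $\mathcal R$. We claim that, conditionally on $R$, inequality (6.1) applies to $W=A$ and every $G\subset R$, with $y=n^{-\theta+o(1)}$.

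If $\theta=\alpha-\beta$, take $Y=R\cap B$. Otherwise $\theta=1-\delta$, and the hyperedges that keep only one pair play the role of independent noise. For $e\in R$, let $\mathcal U_e$ be the family of $d$-sets $\Phi$ with $R\cap K_\Phi=\{e\}$. At most $O(\Delta n^{d-3})=o(n^{d-2})$ of the $d$-sets containing $e$ contain another pair of $R$. Thus $|\mathcal U_e|\ge\frac12\binom{n-2}{d-2}$ for large $n$. Set
$$
Y=\{e\in R:\ \mathcal H\cap\mathcal U_e\ne\emptyset\}.
$$
The families $\mathcal U_e$ are disjoint, so $Y$ contains the pairs of $R$ independently, each with probability at least $1-\mathrm e^{-\rho/2}=n^{-\theta+o(1)}$. Moreover, $A$ is the union of $Y$ and a graph determined by $B$ and the remaining hyperedges. This proves the claim.

Now let $f_\Psi(A)=\mathbb P(\Psi\in\widehat{\mathcal H}\mid A)$. Given $R$, conditioning on $\Psi\in\mathcal H$ replaces $A$ by $A\cup(R\cap K_\Psi)$. For $R$ in $\mathcal R$ with $|R\cap K_\Psi|=k$, the claim gives
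$$
\mathbb P(\Psi\in\widehat{\mathcal H}\cap\mathcal H\mid R)=s\,\mathbb E\big[f_\Psi(A\cup(R\cap K_\Psi))\ \big|\ R\big]\le sn^{\theta k+o(1)}\,\mathbb P(\Psi\in\widehat{\mathcal H}\mid R).
$$
Let $T_k$ count the sets $\Psi\in\widehat{\mathcal H}\cap\mathcal H$ with $|R\cap K_\Psi|=k$. Averaging over $R$ and summing over $\Psi$, we get
$$
\mathbb ET_k\le sn^{\theta k+\lambda+o(1)}+n^{-\omega(1)}.
$$
Trivially $\mathbb ET_k\le n^\lambda$ and $\mathbb ET_k\le\binom Dkp^kM$. These three bounds give $\mathbb ET_k\le n^{\min\{u(k),\lambda-w(k)\}+o(1)}$. Summing over $0\le k\le D$ completes the proof. ∎

## 7 Proof of Proposition 2.8

The function $g$ is strictly concave, with $g(2)=1-\delta-\theta\ge0$ and $g(d)>0$. Hence $\min_{3\le i\le d}g(i)=g_*>0$.

We use Lemma 5.1 a second time. Let $r=\lceil(\log n)^2\rceil$. Splitting both $\mathcal H$ and $B$ as in Section 5, write $Z$ as the union of i.i.d. graphs $Z_1,\dots,Z_r$. The graph $Z_1$ follows our model with $p=1$, with hyperedge probability $s'\in[s/r,s]$, and with noise probability in $[q/(pr),q/p]$. Its exponents $\beta$ and $\delta$ are unchanged, so Lemmas 4.1 and 6.1 apply to it.

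Let $L_\Phi$ be the likelihood ratio of $Z_1\cup K_\Phi$ with respect to $Z_1$. Lemma 6.1 and the argument for (5.2) give a number $\tau=n^{\theta D+o(1)}$ such that
$$
\mathbb P\Big(\max_{\Phi'}L_{\Phi'}(Z_1)>2\tau\Big)=n^{-\omega(1)}. \tag{7.1}
$$
The law of $Z_1\cup K_\Phi$ is that of $Z_1$ conditioned on an event of probability $s'$. So (7.1) remains true with $Z_1\cup K_\Phi$ in place of $Z_1$.

Fix a $3$-set $J$, and let $N(G)$ count the $d$-cliques of $G$ that contain $J$. For $\Phi\supset J$, the number $\nu=\mathbb EN(Z_1\cup K_\Phi)$ does not depend on $\Phi$. Classify cliques by the number $i$ of vertices they share with $\Phi$. Since $g(d)>0$, we have $\theta_D=\theta$, and Lemma 4.1 with $F=K_{[d]}$ gives
$$
\nu\le\max_{3\le i\le d}n^{\,d-i-\theta(D-\binom i2)+o(1)}=n^{g(d)-g_*+o(1)}.
$$

Let $\mathcal G$ consist of the graphs $G$ in the support of $Z_1$ with $\max_{\Phi'}L_{\Phi'}(G)\le2\tau$ and $N(G)\le3\nu$. By (7.1) and Markov's inequality, for large $n$,
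$$
\mathbb P(Z_1\cup K_\Phi\notin\mathcal G)\le\tfrac12\qquad\text{for every }\Phi\supset J.
$$
Let $\Gamma=K_\Phi$, where $\Phi$ is uniform among the $d$-sets containing $J$. Since $L_\Phi(G)=0$ unless $K_\Phi\subset G$, every $G\in\mathcal G$ satisfies
$$
\frac{\mathbb P(Z_1\cup\Gamma=G)}{\mathbb P(Z_1=G)}=\binom{n-3}{d-3}^{-1}\sum_{\Phi\supset J}L_\Phi(G)\le 6\tau\nu\binom{n-3}{d-3}^{-1}.
$$

Apply Lemma 5.1 to $f_J(Z)=\mathbb P(\widehat J=J\mid Z)$. Together with a union bound over hyperedges containing $J$, this gives
$$
\mathbb P(\widehat J=J,\ J\text{ lies in a hyperedge})\le s\binom{n-3}{d-3}\mathbb Ef_J(Z\cup\Gamma)\le6rs\tau\nu\,\mathbb P(\widehat J=J)+n^{-\omega(1)}.
$$
Finally, $s\tau=n^{-g(d)+o(1)}$, so $rs\tau\nu\le n^{-g_*+o(1)}$. Summing over $J$ completes the proof. ∎
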